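# Spectral Clustering with Heavily Perturbed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering is often run on quantized or noisy data, and one would like to know how much perturbation can be tolerated before the clustering of the original data is lost. For general data sets in $\mathbb R^d$, existing guarantees end when the noise per coordinate, $\sigma$, reaches $d^{-1/4}$ kernel bandwidths. At that level individual similarities can no longer be estimated. We determine the true limit, with no model for the data. Suppose that each point spreads its weight over at least $m$ neighbors in the doubly stochastic normalization of the Gaussian kernel. We show that every row of the original Laplacian can be recovered up to $\sigma=\min\{1,(m/d)^{1/4}\}$, and that no method recovers the clustering beyond this level. The two bounds match up to logarithmic factors. For Gaussian noise and data of moderate volume growth, the same level is reached in polynomial time. The normalization is essential: for the usual random-walk Laplacian, no method passes $d^{-1/4}$ by any power of the sample size, even on dense graphs with a constant eigengap.

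## 1 Introduction

A clustering algorithm rarely sees exact data. Measurements are noisy, and in a distributed system they are also quantized before transmission. Huang, Yan, Jordan and Taft [1] asked how large such a perturbation may be if spectral clustering is to return nearly the same answer as on the original data. They took the data to be an arbitrary point set and the perturbation to have independent coordinates. Propagating a small error through the similarity matrix, the Laplacian and its second eigenvector, they obtained approximate bounds on the mis-clustering rate.

Rigorous bounds for small perturbations followed [2, 3], and it was found that normalization can cancel much of the effect of high-dimensional noise. The squared length of each noise vector enters the Gaussian kernel as a factor common to a row and a column. Row normalization removes these factors when they are nearly equal [4], and doubly stochastic normalization removes them in general [5, 6]; see also [7]. What remains is the inner product of two noise vectors, which has size $\sigma^2\sqrt d$. These analyses control the kernel entry by entry, so they require $\sigma\lesssim d^{-1/4}$ in units of the bandwidth (see, e.g., Assumption 2 of [6]).

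More is known when the data follow a model. For Gaussian mixtures with components of size $m$, the critical ratio of noise to separation is about $\min\{1,(m/d)^{1/4}\}$ [8, 9]. Denoising guarantees also exist for data on a low-dimensional subspace [10] or on a manifold [11]. The data sets of [1], however, need have no centers, no low rank and no smoothness.

In this paper we show that, for the doubly stochastic Laplacian [12], *every* point set tolerates as much noise as a Gaussian mixture, with the number of neighbors of a point in the role of the component size. We also show that this fails for the random-walk Laplacian used in [1]. The table summarizes the results for $n$ points; $\ll$ and $\gg$ hide powers of $\log n$.

| Laplacian | Recovery is possible if | Recovery is impossible if |
|---|---|---|
| doubly stochastic | $\sigma\ll\min\{1,(m/d)^{1/4}\}$ (Theorem 1) | $\sigma\gg\min\{1,(m/d)^{1/4}\}$ (Theorem 6) |
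| random-walk | $\sigma\ll d^{-1/4}$ (entrywise estimation) | $\sigma\ge n^{b}d^{-1/4}$, any fixed $b>0$ (Theorem 7) |

Section 2 describes the setting. Section 3 gives the recovery guarantees, working back from the mis-clustering rate to the data. Section 4 evaluates their tightness, and Section 5 concludes. Proofs are in the Appendix.

## 2 Spectral clustering and data perturbation

### 2.1 Background on the two normalizations

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$. We measure lengths in units of the bandwidth, so the similarity matrix is $K_{ij}=\exp(-\|x_i-x_j\|^2/2)$.

The *random-walk Laplacian* is $I-D^{-1}K$, where $D$ is the diagonal matrix of row sums of $K$. The *doubly stochastic Laplacian* is $I-P$, where $P_{ij}=u_iK_{ij}u_j$ and $u$ is the unique positive vector for which every row of $P$ sums to one [13]. In either case, the data are split by the signs of the unit second eigenvector $v_2$. We write $\nu$ for the gap between the second and third eigenvalues.

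For $m\ge1$ let
$$\mathcal X_m=\{X:\ P_{ij}\le 1/m\text{ for all }i,j\}.$$
Every data set belongs to $\mathcal X_1$, and the largest valid $m$ counts neighbors. To make this precise, put
$$\ell=\log n,\qquad R=3\sqrt\ell,\qquad N_i(r)=\{j:\|x_j-x_i\|\le r\}.$$
Then
$$\sum_{j\notin N_i(R)}P_{ij}\le n^{-3},\qquad \frac1{15}\min_i|N_i(1/R)|\ \le\ \frac1{\max_{ij}P_{ij}}\ \le\ 2\min_i|N_i(R)|. \tag{1}$$

The letters $c,C$ denote positive absolute constants, and $n$ is assumed to exceed a suitable constant. For a matrix, $\|M\|_\infty=\max_i\sum_j|M_{ij}|$. This norm dominates the spectral norm $\|M\|_2$ when $M$ is symmetric.

### 2.2 Input data perturbation

We observe $\tilde X=X+W$, with rows $\tilde x_i=x_i+w_i$. The matrix $X$ is fixed and arbitrary.

**A.** The entries of $W$ are independent, with mean zero and variance $\sigma^2$, and satisfy $\mathrm E\exp(W_{ij}^2/4\sigma^2)\le2$.

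This covers Gaussian noise and the uniform error of subtractively dithered quantization. We treat $\sigma$ and $m$ as known. The *mis-clustering rate* $\eta$ of a bipartition computed from $\tilde X$ is the fraction of points on which it differs from the spectral bipartition of $X$, minimized over the two labelings. Our procedure is shown in Fig. 1.

> **Input:** perturbed data $\tilde X$ and parameters $\sigma,m$
>
> **Output:** a bipartition of the data
>
> 1. Compute a set $E$ of nearby pairs and estimates $Z_{ij}$ of their squared distances (Section 3.3 or 3.4).
> 2. Find $\alpha\in\mathbb R^n$ for which the following matrix is doubly stochastic:
> $$\hat P_{ij}=\min\{2/m,\ \exp(\alpha_i+\alpha_j-Z_{ij}/2)\}\cdot\mathbf 1\{(i,j)\in E\}. \tag{2}$$
> 3. Split the data by the signs of the top eigenvector $\hat v_2$ of $\hat P$ on $\mathbf 1^\perp$.

Figure 1: Spectral bipartitioning from perturbed data.

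## 3 Mis-clustering rate under heavy perturbation

Define the *effective perturbation*
$$s=\max\{\sigma(1+d/m)^{1/4},\ 1/n\}.$$
The floor $1/n$ only serves to absorb negligible terms.

**Theorem 1.** *Under Assumption A, let $s\le c/\ell^3$. There is an estimator $\hat P$, symmetric and doubly stochastic, such that for every $X\in\mathcal X_m$, with probability at least $1-1/n$,*
$$\|\hat P-P\|_\infty\le C\,s\,\ell^2 .$$

**Remarks.** (i) Nothing is assumed about the diameter, rank, intrinsic dimension or cluster structure of $X$, and the bound holds for all rows at once. (ii) The noise $\sigma^2\sqrt d$ in the *exponent* of each observed similarity may be nearly $\sqrt m$. (iii) The estimator takes exponential time in general. Section 3.4 treats efficient estimation.

**Practical applications.** A coordinator that receives dithered measurements can, in principle, accept a quantization step larger than entrywise estimation permits by a factor $\min\{m,d\}^{1/4}$, up to logarithms. Adding sensors raises $m$, and so lowers the precision needed from each one.

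### 3.1 Upper bounding the mis-clustering rate

Let $\beta(\gamma)$ be the fraction of indices with $|v_{2i}|<\gamma/\sqrt n$.

**Corollary 2.** *On the event of Theorem 1, for every $\gamma>0$,*
$$\eta\le\beta(\gamma)+\frac{C s^2\ell^4}{\gamma^2\nu^2}.$$

This relation can be inverted to find a permissible $\sigma$, as proposed in [1]. The term $\beta(\gamma)$ replaces the assumptions made there on the distribution of the eigenvector's perturbation.

### 3.2 Recovering the Laplacian matrix

Accurate estimates of all distances are not available, so we first identify a weaker requirement that suffices. Let $E$ be a symmetric set of pairs containing every $(i,j)$ with $\|x_i-x_j\|\le R$, and let $Z$ be symmetric. We call $(E,Z)$ *$\tau$-accurate* if, for some numbers $c_1,\dots,c_n$, the errors
$$\Delta_{ij}=Z_{ij}-\|x_i-x_j\|^2-c_i-c_j$$
satisfy
$$\sum_{j:(i,j)\in E}\min\{(|\Delta_{ij}|-\tau)_+,\,1\}\le\tau m\qquad\text{for every }i. \tag{3}$$
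The offsets $c_i$ are arbitrary, and up to $\tau m$ entries in each row may be entirely wrong, or even equal to $+\infty$.

**Lemma 3.** *Let $X\in\mathcal X_m$, and let $(E,Z)$ be $\tau$-accurate with $1/n\le\tau\le c/\ell^2$. There is exactly one doubly stochastic matrix of the form (2), and $\|\hat P-P\|_\infty\le C\tau\ell$. If all $\Delta_{ij}\ge-\tau$, the cap $2/m$ is inactive.*

**Remarks.** (i) The key estimate is $\|(I+P)^{-1}\|_\infty\le C\ell$, which holds regardless of the diameter or connectivity of the data. It comes from interpolating between two norms, a familiar device for symmetric Markov operators. Other stability bounds for matrix scaling appear in [6, 14]. (ii) In [5, 6] the diagonal of $K$ is deleted. Taking $\tau=1/m$ shows that this changes $P$ by only $O(\ell/m)$ when $m\ge C\ell^2$.

### 3.3 Recovering the similarity matrix

**Lemma 4.** *Under the hypotheses of Theorem 1, one can compute from $\tilde X$ a pair $(E,Z)$ that is $Cs\ell$-accurate with probability at least $1-1/n$.*

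Theorem 1 follows from Lemmas 3 and 4.

The idea of Lemma 4 is to compare a point with centroids of about $m$ other points, which reduces the noise from $\sigma^2\sqrt d$ to $\sigma^2\sqrt{d/m}$. The difficulty is that the right groups are unknown. A search over all groups finds some that correlate with $w_i$ by chance, and the gain disappears.

Two observations overcome this. First, distances *between* centroids can be estimated for all groups simultaneously. Second, by Maurey's sampling argument [15], the centroids of groups of small diameter occupy few distinguishable positions, in any dimension. We therefore build a codebook of centroids without looking at $\tilde x_i$, and compare $\tilde x_i$ only with the codebook. Recognizing groups of small diameter itself requires rough distances, so we repeat the construction from coarse scales to fine ones, leaving out one more point at each level.

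### 3.4 Recovery in polynomial time

The efficient estimator depends on the volume growth of the data.

**B.** For all $i$ and all $r\ge R$, we have $|N_i(30R)|\le\kappa m$ and $|N_i(200r)|\le\kappa|N_i(r)|$, where $\kappa$ is known.

**Theorem 5.** *Let $W$ be Gaussian, let $X\in\mathcal X_m$ satisfy B, and put $s_\kappa=\max\{\sigma(\kappa^2+\kappa d/m)^{1/4},1/n\}$. If $s_\kappa\le c/\ell^4$, a randomized polynomial-time algorithm achieves $\|\hat P-P\|_\infty\le Cs_\kappa\ell^3$ with probability at least $1-1/n$.*

**Remarks.** (i) Suppose that $|N_i(r)|\asymp\min\{n,m_0r^p\}$ for $r\ge1/R$, as on a well-sampled manifold of fixed dimension $p$. By (1), we may take $m\asymp m_0\ell^{-p/2}$ and $\kappa=O(\ell^p)$. Theorem 5 then reaches the noise level of Theorem 1, up to logarithms. (ii) Every $X\in\mathcal X_m$ satisfies B with $\kappa=2n/m$, so the same is true of all data sets with $m\asymp n$. (iii) The algorithm combines multiscale local PCA [16] with spectral estimation of Gram matrices, as used for mixtures in [8, 17].

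## 4 Evaluation

We evaluate the guarantees by proving lower bounds that apply to every method. The noise in this section is Gaussian. Call a data set *clear-cut* for a given Laplacian if $\nu\ge c_0$ and $|v_{2i}|\ge c_0/\sqrt n$ for all $i$, where $c_0$ is a small absolute constant. For clear-cut data, Corollary 2 gives $\eta=O(\ell^{-2})$ whenever $s\le c/\ell^3$.

**Theorem 6.** *Let $m$ be an integer such that $4m$ divides $n$, and let $s\ge C\ell^2$. For every estimator there is an $X\in\mathcal X_m$, clear-cut for the doubly stochastic Laplacian, on which $\mathrm E\eta\ge1/100$.*

The threshold is therefore $s=1$, up to logarithmic factors. For the random-walk Laplacian it is much lower.

**Theorem 7.** *Fix $b>0$. Let $n$ be a sufficiently large multiple of $3$, let $d\ge\ell^2$, and let $\sigma\ge n^bd^{-1/4}$. For every estimator of the random-walk bipartition there is an $X$, clear-cut for the random-walk Laplacian, on which $\mathrm E\eta\ge1/7$. Moreover, $X$ has diameter at most $C_b$ and belongs to $\mathcal X_{c_bn}$, where $c_b,C_b>0$ depend only on $b$.*

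**Remarks.** (i) On these same data sets, Theorem 5 recovers $P$ efficiently up to $\sigma\approx\min\{1,(n/d)^{1/4}\}$. For $d\ge n$, the two normalizations thus differ in noise tolerance by a factor $n^{1/4-o(1)}$. The reason is that a component of $x_i$ orthogonal to the other points acts as a vertex weight in $D^{-1}K$. Noise hides these weights, and $P$ is insensitive to them. The proof uses the moment-matching method of [18].

(ii) Some dependence on $\kappa$ appears necessary for efficient algorithms. For arbitrary data with $d\ge n$, entrywise estimation and Theorem 5 together cover $\sigma^4d\ll\max\{1,m^2/n\}$. Now place $m\le n/2$ points at $\xi\sim N(0,18\ell I/d)$ and the rest at the origin. With high probability $\|P-\mathbf 1\mathbf 1^T/n\|_\infty\ge1-o(1)$, so estimating $P$ distinguishes this data set from $X=0$. The columns of $\tilde X/\sigma$ are $d$ samples from a spiked covariance model, with an $m$-sparse spike of strength $18m\ell/(d\sigma^2)$. Extending the efficient range by a power of $n$ would detect such spikes well below $\min\{m/\sqrt d,\sqrt{n/d}\}$, the conjectured computational limit of sparse PCA [19, 20]. This evidence is conditional, unlike Theorems 6 and 7.

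## 5 Conclusion

We have determined, up to logarithmic factors, how much perturbation doubly stochastic spectral clustering can withstand on arbitrary data. The answer depends only on the dimension and the number of neighbors per point. It can lie far beyond the level at which pairwise similarities are destroyed, whereas the random-walk Laplacian admits no polynomial gain. We have not optimized the logarithms or the dependence on the eigengap, and unknown or unequal noise variances remain to be treated.

## References

[1] L. Huang, D. Yan, M. I. Jordan, and N. Taft, "Spectral clustering with perturbed data," in *Advances in Neural Information Processing Systems*, 2008.

[2] B. Hunter and T. Strohmer, "Performance analysis of spectral clustering on compressed, incomplete and inaccurate measurements," arXiv:1011.0997, 2010.

[3] D. Ageev and Y. Aizenbud, "Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds," arXiv:2611.23573, 2026.

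[4] N. El Karoui and H.-T. Wu, "Graph connection Laplacian methods can be made robust to noise," *Annals of Statistics*, vol. 44, 2016.

[5] B. Landa, R. R. Coifman, and Y. Kluger, "Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise," *SIAM Journal on Mathematics of Data Science*, vol. 3, 2021.

[6] B. Landa and X. Cheng, "Robust inference of manifold density and geometry by doubly stochastic scaling," arXiv:2209.08004, 2022.

[7] K. Li, Y. Kluger, and B. Landa, "Recovering the Euclidean geometry of high-dimensional data under heterogeneous noise," arXiv:2507.18520, 2025.

[8] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Annals of Statistics*, vol. 50, 2022.

[9] B. Even, C. Giraud, and N. Verzelen, "Computation-information gap in high-dimensional clustering," in *Proceedings of COLT*, 2024.

[10] R. Kannan, K. Shin, and D. Woodruff, "SVD provably denoises nearest neighbor data," arXiv:2604.03831, 2026.

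[11] Y. Shen, S. Wang, A. Lamy, M. Avagyan, and J. Wright, "Local averaging accurately distills manifold structure from noisy data," arXiv:2506.18761, 2025.

[12] R. Zass and A. Shashua, "Doubly stochastic normalization for spectral clustering," in *Advances in Neural Information Processing Systems*, 2006.

[13] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Annals of Mathematical Statistics*, vol. 35, 1964.

[14] D. Duan, H. Lyu, and W. Powell, "Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges," arXiv:2604.23461, 2026.

[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[16] A. V. Little, M. Maggioni, and L. Rosasco, "Multiscale geometric methods for data sets I: Multiscale SVD, noise and curvature," *Applied and Computational Harmonic Analysis*, vol. 43, 2017.

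[17] E. Abbe, J. Fan, and K. Wang, "An $\ell_p$ theory of PCA and spectral clustering," *Annals of Statistics*, vol. 50, 2022.

[18] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, 1999.

[19] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," in *Proceedings of COLT*, 2013.

[20] M. Brennan and G. Bresler, "Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness," arXiv:1902.07380, 2019.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] Y. Yu, T. Wang, and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, 2015.

## 6 Appendix

We use the sub-Gaussian Hoeffding and Bernstein inequalities [21] in the following form. For a fixed unit vector $q\in\mathbb R^n$, a fixed $z\in\mathbb R^d$ and $t\ge1$, with probability at least $1-4e^{-t}$,
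$$|\langle W^Tq,z\rangle|\le C\sigma\|z\|\sqrt t,\qquad \big|\|W^Tq\|^2-d\sigma^2\big|\le C\sigma^2(\sqrt{dt}+t). \tag{4}$$
Define the *pairwise estimates* $Z^0_{ij}=\|\tilde x_i-\tilde x_j\|^2-2d\sigma^2$ for $i\ne j$, and $Z^0_{ii}=0$. By (4), with probability at least $1-n^{-3}$, for all $i,j$,
$$\big|Z^0_{ij}-\|x_i-x_j\|^2\big|\le C\big(\sigma\sqrt\ell\,\|x_i-x_j\|+\sigma^2\sqrt{d\ell}+\sigma^2\ell\big). \tag{5}$$
We pass from squared distances to distances with the elementary implication, for $y,\xi\ge0$,
$$|a-y^2|\le\xi y+\xi^2\ \Longrightarrow\ |\sqrt{a_+}-y|\le2\xi. \tag{6}$$
Estimators are defined arbitrarily on events where their construction fails.

### Proof of (1)

Since $u_i^2=P_{ii}\le1$, we have $P_{ij}\le K_{ij}\le n^{-9/2}$ for $j\notin N_i(R)$. This gives the tail bound. Hence $N_i(R)$ carries at least half of row $i$, which gives the last inequality.

For the middle inequality, use the identity
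$$u_j/u_i=\sum_l P_{jl}\,K_{il}/K_{jl}. \tag{7}$$
If $j\in N_i(1/R)$ and $l\in N_j(R)$, then $K_{il}/K_{jl}\ge e^{-3/2}$. So $u_j\ge e^{-3/2}u_i/2$, and
$$1\ge\sum_{j\in N_i(1/R)}u_iK_{ij}u_j\ge u_i^2\,|N_i(1/R)|/(2e^2).$$
Finally, $P_{ij}\le u_iu_j$ and $2e^2<15$. ∎

### Proof of Corollary 2

Both $P$ and $\hat P$ preserve $\mathbf 1^\perp$. On this subspace, the Davis–Kahan theorem [22] gives $\|\hat v_2-v_2\|^2\le8\|\hat P-P\|_2^2/\nu^2$ for a suitable sign of $\hat v_2$. Each mis-clustered point with $|v_{2i}|\ge\gamma/\sqrt n$ contributes at least $\gamma^2/n$ to the left side. ∎

### Proof of Lemma 3

*Uniqueness.* Let $Q,Q'$ be doubly stochastic matrices of the form (2), with vectors $\alpha,\alpha'$. Their row and column sums agree, so
$$\sum_{ij}(Q_{ij}-Q'_{ij})(\alpha_i+\alpha_j-\alpha'_i-\alpha'_j)=0.$$
By monotonicity, each term is nonnegative and vanishes only if $Q_{ij}=Q'_{ij}$.

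*The resolvent.* The Neumann series gives $\|(2I+P)^{-1}\|_\infty\le1$. Thus $M=P(2I+P)^{-1}$ has $\|M\|_\infty\le1$. The Gaussian kernel is positive semidefinite, so the spectrum of $P$ lies in $[0,1]$ and $\|M\|_2\le1/3$. It follows that $\|M^k\|_\infty\le\min\{1,\sqrt n\,3^{-k}\}$. Since $2(I+P)=(2I+P)(I+M)$,
$$\|(I+P)^{-1}\|_\infty\le2\sum_{k\ge0}\|M^k\|_\infty\le C_0\ell. \tag{8}$$

*Existence.* After shifting $\alpha_i$ by $\log u_i+c_i/2$, the matrix (2) becomes
$$Q_{ij}(\alpha)=\min\{2/m,\ F_{ij}e^{\alpha_i+\alpha_j}\},\qquad F_{ij}=P_{ij}e^{-\Delta_{ij}/2}\,\mathbf 1\{(i,j)\in E\}.$$
For $(i,j)\in E$, considering $|\Delta_{ij}|\le1$ and $|\Delta_{ij}|>1$ separately gives
$$\min\{|F_{ij}-P_{ij}|,1/m\}\le\tau P_{ij}+\tfrac2m\min\{(|\Delta_{ij}|-\tau)_+,1\}.$$
By (1) and (3), the left side sums over all $j$ to at most $4\tau$.

Let $\|\alpha\|_\infty\le a\le1/10$. Then $P_{ij}e^{\alpha_i+\alpha_j}$ lies below the cap, and therefore
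$$\sum_j|Q_{ij}(\alpha)-P_{ij}e^{\alpha_i+\alpha_j}|\le2\sum_j\min\{|F_{ij}-P_{ij}|,1/m\}\le8\tau.$$
Expanding the exponential, we obtain
$$Q(\alpha)\mathbf 1=\mathbf 1+(I+P)\alpha+f(\alpha),\qquad\|f(\alpha)\|_\infty\le8\tau+4a^2,$$
with $f$ continuous.

Take $a=16C_0\ell\tau$. By (8) and $\tau\le c/\ell^2$, the map $\alpha\mapsto-(I+P)^{-1}f(\alpha)$ sends the cube $\|\alpha\|_\infty\le a$ into itself. By Brouwer's theorem it has a fixed point. There $Q(\alpha)$ is doubly stochastic, and $\|Q(\alpha)-P\|_\infty\le8\tau+3a$. If all $\Delta_{ij}\ge-\tau$, the cap is inactive because $e^{\tau/2+2a}<2$. ∎

### Proof of Lemma 4

If $m\le1/s$, then $\sigma^2\sqrt d\le s^2\sqrt m\le s$. By (5), the choice $Z=Z^0$ and $E=\{(i,j):Z^0_{ij}\le2R^2\}$ is $Cs\ell$-accurate.

Assume from now on that $m>1/s\ge\ell^3/c$. Put $k=\lfloor m/8\rfloor$ and $\varepsilon=C_1s\sqrt\ell$, with $C_1$ a large constant. Note that $\varepsilon\le cC_1\ell^{-5/2}$ is small. A *group* is a set $A$ of $k$ indices, and $x_A,w_A,\tilde x_A$ denote averages over $A$.

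**Step 1: distances between centroids.** Define
$$\hat\delta(A,B)=\Big(\|\tilde x_A-\tilde x_B\|^2-d\sigma^2|A\triangle B|/k^2\Big)_+^{1/2}.$$
Let $\mathcal G$ be the event that (5) holds and that, for all groups $A,B$ and indices $i,j$,
$$\begin{aligned}&\big|\hat\delta(A,B)-\|x_A-x_B\|\big|\le\varepsilon, &&\big|\|w_A\|^2-d\sigma^2/k\big|\le\varepsilon^2,\\ &|\langle w_A,x_i-x_A\rangle|\le\varepsilon\|x_i-x_A\|, &&|\langle w_i,x_i-x_j\rangle|\le\varepsilon\|x_i-x_j\|.\end{aligned} \tag{9}$$

The vectors $\mathbf 1_A/k$ and $(\mathbf 1_A-\mathbf 1_B)/k$ have squared norm at most $2/k$. Apply (4) to them with $t=10k\ell$. The linear errors are at most $C\sigma\sqrt\ell\,\|z\|$, and the quadratic errors are at most $C\sigma^2(\sqrt{d\ell/k}+\ell)\le Cs^2\ell$. For the last inequality in (9), use $t=10\ell$. There are at most $n^k$ groups, so (6) and a union bound give $\Pr(\mathcal G)\ge1-n^{-2}$.

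**Step 2: distances from a point to centroids.** A *table outside $J$* is a symmetric array of distance estimates for the points outside $J$, computed from $(\tilde x_j)_{j\notin J}$ alone. It has *accuracy $r$* if all its errors are at most $r$.

Fix $J$, an index $i\in J$, a number $r\ge3R$ and a table outside $J$. Call a group *admissible* if it avoids $J$ and all table entries within it are at most $6r$. If the table has accuracy $r$, then every group that avoids $J$ and has diameter at most $5r$ is admissible, and every admissible group has diameter at most $7r$.

Choose greedily, in a fixed order, a maximal family $\mathcal C$ of admissible groups with pairwise $\hat\delta>3\varepsilon$. For admissible $A$, let $\pi(A)$ be the first member of $\mathcal C$ with $\hat\delta(A,\pi(A))\le3\varepsilon$. Define
$$\hat\rho_i(A)=\|\tilde x_i-\tilde x_{\pi(A)}\|^2-d\sigma^2/k.$$

*Claim. Outside an event of probability at most $e^{-\ell^3}$, if $\mathcal G$ holds and the table has accuracy $r$, then every admissible $A$ satisfies*
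$$\big|\hat\rho_i(A)-\|x_i-x_A\|^2-\|w_i\|^2\big|\le C\varepsilon\,(r+\|x_i-x_A\|). \tag{10}$$

We first bound $|\mathcal C|$. Sample $p=\lceil49r^2/\varepsilon^2\rceil$ points with replacement from an admissible group $B$. Their average has mean squared distance at most $\varepsilon^2$ from $x_B$. So $x_B$ lies within $\varepsilon$ of one of the at most $n^p$ averages of $p$ data points. By (9), the centroids of members of $\mathcal C$ are more than $2\varepsilon$ apart. Hence
$$\log|\mathcal C|\le p\ell\le50r^2\ell/\varepsilon^2. \tag{11}$$

The family $\mathcal C$ and the vectors $w_B$, $B\in\mathcal C$, are independent of $w_i$. Condition on them and apply (4) with $t=60r^2\ell/\varepsilon^2$. Outside an event of probability at most $e^{-\ell^3}$, the bound (11) implies
$$|\langle w_i,w_B\rangle|\le C\sigma\|w_B\|\,r\sqrt\ell/\varepsilon\qquad\text{for all }B\in\mathcal C.$$
On $\mathcal G$ we have $\sigma\|w_B\|\sqrt\ell\le\sigma^2\sqrt{d\ell/k}+\sigma\varepsilon\sqrt\ell\le C\varepsilon^2$. Thus $|\langle w_i,w_B\rangle|\le C\varepsilon r$.

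Now let $B=\pi(A)$ and expand:
$$\hat\rho_i(A)-\|x_i-x_B\|^2-\|w_i\|^2=\big(\|w_B\|^2-d\sigma^2/k\big)-2\langle w_B,x_i-x_B\rangle+2\langle w_i,x_i-x_B\rangle-2\langle w_i,w_B\rangle.$$
The first two terms are controlled by (9), and the fourth was just bounded. For the third, average the last inequality of (9) over $j\in B$ and use $\|x_i-x_j\|\le\|x_i-x_B\|+7r$. Since $\|x_A-x_B\|\le4\varepsilon$, the claim follows.

**Step 3: from coarse to fine.** Suppose that $r\ge6R$ and that we have tables of accuracy $r$ outside every set of size at most $h+1\le m/8$. We construct a table of accuracy $r/2$ outside each $J$ with $|J|\le h$.

For $i\notin J$, apply Step 2 to $J\cup\{i\}$, and let $A_i$ minimize $\hat\rho_i$ over the admissible groups. By (1), the set $N_i(R)\setminus(J\cup\{i\})$ contains a group. That group is admissible, and its centroid is within $R$ of $x_i$. By (10), $y=\|x_i-x_{A_i}\|$ therefore satisfies
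$$y^2\le R^2+C\varepsilon(2r+R+y).$$
Since $\varepsilon$ is small, $y\le R+r/100$. The entries $\hat\delta(A_i,A_j)$ use no data in $J$, and they form a table of accuracy $2R+r/50+\varepsilon\le r/2$.

Let $T=\lceil\log_2n\rceil$, so that $T+1\le m/8$. By (5) and (6), the entries $(Z^0_{ij})_+^{1/2}$ give tables of accuracy $Cs\sqrt\ell\,m^{1/4}\le3R\cdot2^T$ outside every set. Starting from sets of size at most $T+1$ and halving $T$ times, we obtain tables of accuracy $3R$ outside the empty set and outside every singleton.

From now on, $\hat\rho_i$ refers to $J=\{i\}$ and $r=3R$. In all, the claim is used $e^{O(\ell^2)}$ times, always with a deterministic $r$. Together with $\mathcal G$, all these uses succeed with probability at least $1-1/n$.

**Step 4: assembling $Z$.** Let $E$ consist of the pairs whose entry in the table outside the empty set is at most $4R$. It contains all pairs at distance at most $R$, and none at distance above $7R$. By (1), the set $E_i=\{j\ne i:(i,j)\in E\}$ has at least $2k$ elements.

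For each group $A\subset E_i$, choose a group $B\subset E_i$ disjoint from $A$. Both have diameter at most $14R$. Hence $A$ is admissible for $\hat\rho_i$, and $B$ is admissible for $\hat\rho_j$ whenever $j\in A$. Put
$$\hat Z(i,A)=\hat\rho_i(A)+\frac1k\sum_{j\in A}\hat\rho_j(B)-\hat\delta(A,B)^2.$$
The quantity $\frac1k\sum_{j\in A}\|x_j-z\|^2-\|x_A-z\|^2$ does not depend on $z$. Comparing $z=x_i$ with $z=x_B$, and using (9) and (10), we find
$$\Big|\hat Z(i,A)-\frac1k\sum_{j\in A}Z^*_{ij}\Big|\le\frac\tau2,\qquad Z^*_{ij}=\|x_i-x_j\|^2+\|w_i\|^2+\|w_j\|^2, \tag{12}$$
where $\tau=Cs\ell$.

Let $Z$ be any symmetric matrix that satisfies all the inequalities (12) in place of $Z^*$, and put $\Delta=Z-Z^*$. The average of $\Delta_{ij}$ over any group in $E_i$ lies in $[-\tau,\tau]$.

Sort the entries $(\Delta_{ij})_{j\in E_i}$. The $k$ largest are all at least $-\tau$, because the $k$ smallest average at least $-\tau$. Their sum is at most $k\tau$, so their absolute values sum to at most $3k\tau$. The same bound holds for the $k$ smallest, and all remaining entries lie in $[-\tau,\tau]$. Including the diagonal entry, the sum in (3) is at most $6k\tau+1\le\tau m$, where we used $m>1/s$. ∎

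### Proof of Theorem 5

Let $T=\lceil\log_2n\rceil$ and $M=2T+3$. Draw matrices $\Xi_1,\dots,\Xi_M$ with independent $N(0,M\sigma^2)$ entries, and let $\bar\Xi$ be their mean. The matrices $\tilde X+\Xi_a-\bar\Xi$ are independent perturbations of $X$, with variance $\sigma_*^2=M\sigma^2\le C\ell\sigma^2$. Each stage below uses fresh copies, so sets chosen at earlier stages may be regarded as fixed.

**Step 1: a local Gram matrix.** Let $U$ be a fixed set of $N$ points with diameter at most $\varrho$. Put $H=I-\mathbf 1\mathbf 1^T/N$, $Y=HX_U$ and $G=YY^T$. Then $G_{jj}\le\varrho^2$. From two copies, form
$$G_a=H\big(\tilde X^{(a)}_U\tilde X^{(a)T}_U-d\sigma_*^2I\big)H,\qquad a=0,1.$$
If $W$ denotes the noise of copy $a$ on $U$, then
$$G_a-G=YW^TH+HWY^T+H(WW^T-d\sigma_*^2I)H. \tag{13}$$

Let the columns of $V$ be an orthonormal basis of the row space of $Y$. Standard Gaussian matrix bounds [21] give, with probability at least $1-n^{-6}$,
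$$\|WV\|_2^2\le C\sigma_*^2(N+\ell),\qquad\|WW^T-d\sigma_*^2I\|_2\le C\sigma_*^2\big(\sqrt{d(N+\ell)}+N+\ell\big).$$
Set $\lambda=C\sigma_*^2\ell(\sqrt{Nd}+N)$. Applying $2yz\le y^2/100+100z^2$ to the cross terms in (13), we obtain
$$|q^T(G_0-G)q|\le q^TGq/100+\lambda\|q\|^2\qquad\text{for all }q. \tag{14}$$

Let $\Pi$ project onto the eigenvectors of $G_0$ with eigenvalue above $2\lambda$, and put $\hat g_j=\Pi G_1e_j$. By (14), unit vectors $v$ in the kernel of $\Pi$ have $v^TGv\le4\lambda$. Hence $\|(I-\Pi)Ge_j\|\le2\varrho\sqrt\lambda$. Unit vectors in the range of $\Pi$ have $v^TGv\ge\lambda/2$. Hence $\operatorname{rank}\Pi\le\min\{N,2N\varrho^2/\lambda\}$.

The projector $\Pi$ is independent of $G_1$. For each $v$ in an orthonormal basis of its range, (13), (4) and polarization give
$$|v^T(G_1-G)e_j|^2\le C\sigma_*^2\ell\,(v^TGv+\varrho^2)+C\sigma_*^4d\ell^2.$$
By the rank bound, these terms sum to at most $C\varrho^2\lambda$. So with probability at least $1-n^{-5}$, (14) holds and
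$$\|\hat g_j-Ge_j\|\le C\varrho\sqrt\lambda\qquad\text{for all }j\in U. \tag{15}$$

**Step 2: from coarse to fine.** We maintain sets $S_i$ with $N_i(r)\subset S_i\subset N_i(3r)$. For $r=10R\cdot2^T$, they are obtained by thresholding the pairwise distance estimates at $2r$.

Suppose that $r\ge20R$. Fix $i$ and apply Step 1 to $U=\bigcup_{j\in S_i}S_j$, with $\varrho=12r$. For $j\in S_i$ we have $N_j(r/20)\subset U\subset N_j(9r)$. By Assumption B and (1),
$$|N_j(r/20)|\ge N_*:=\max\{N/\kappa,\ m/2\}.$$
Put $\mu=r^2N_*/800$. Then $\lambda/\mu\le Cs_\kappa^2\ell^2$, which is small.

The map $\Phi=(G+\mu I)^{-1/2}Y$ is a contraction. For $z=Y^Tq$ it satisfies
$$\|\Phi z\|^2=q^TG(G+\mu I)^{-1}Gq\ge\|z\|^2-\mu\|q\|^2.$$
Take for $q$ the difference of the uniform distributions on $N_i(r/20)$ and $N_j(r/20)$. Then $\|z-(x_i-x_j)\|\le r/10$ and $\sqrt\mu\,\|q\|\le r/20$. Therefore
$$\|x_i-x_j\|-r/4\le\|(G+\mu I)^{-1/2}G(e_i-e_j)\|\le\|x_i-x_j\|.$$

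By (14), $G_0+\mu I$ lies between $0.99(G+\mu I)$ and $1.01(G+\mu I)$. Together with (15), this shows that $\|(G_0+\mu I)^{-1/2}(\hat g_i-\hat g_j)\|$ is within $r/2$ of $\|x_i-x_j\|$. Keeping those $j\in S_i$ for which this estimate is at most $r$ gives the required set at scale $r/2$. After $T$ stages, $N_i(10R)\subset S_i\subset N_i(30R)$ for all $i$.

**Step 3: assembling $Z$.** Apply Step 1 to each $U=S_i$. Since $|S_i|\le\kappa m$, the right side of (15) is at most $\zeta/2$, where $\zeta=Cs_\kappa\ell^{3/2}\sqrt m$. By convex programming, find a symmetric $Z$, with entries of size $O(R^2)$, such that for every $i$ each column of $-\frac12HZ_{S_i\times S_i}H$ is within $\zeta$ of its estimate. The true squared distances satisfy these constraints with slack.

On $S_i\times S_i$ we can then write
$$Z_{ab}-\|x_a-x_b\|^2=\Delta^{(i)}_{ab}+c^{(i)}_a+c^{(i)}_b,$$
where the doubly centered matrix $\Delta^{(i)}$ has rows of Euclidean norm at most $4\zeta$. Set $c_i=c^{(i)}_i$.

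Let $E$ consist of the pairs with $i,j\in S_i\cap S_j$ and $|S_i\cap S_j|\ge m/2$. By (1), it contains all pairs at distance at most $R$. For $(i,j)\in E$, the vector $g=c^{(i)}-c^{(j)}$ on $S_i\cap S_j$ satisfies $g_a+g_b=\Delta^{(j)}_{ab}-\Delta^{(i)}_{ab}$. Averaging over $b$ gives $|g_a+\bar g|\le12\zeta/\sqrt m$. Averaging again over $a$ gives $|\bar g|\le6\zeta/\sqrt m$. Hence
$$|\Delta_{ij}|=|\Delta^{(i)}_{ij}+g_j|\le|\Delta^{(i)}_{ij}|+18\zeta/\sqrt m.$$
Using $(|y|-t)_+\le y^2/t$ with $t=4\zeta/\sqrt m$, we obtain (3) with $\tau=22\zeta/\sqrt m\le Cs_\kappa\ell^{3/2}$.

Step 1 is used $O(n\ell)$ times, so a union bound and Lemma 3 give the stated error. Finally, the row-sum equations for (2) say that the gradient of a convex function of $\alpha$ vanishes. This gradient is Lipschitz, and the proof of Lemma 3 gives a solution with $\|\alpha\|_\infty=O(\ell)$. So $\hat P$ can be computed to any inverse-polynomial accuracy in polynomial time. ∎

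### A perturbation fact for the lower bounds

Let $M_0$ be diagonalizable, with eigenvalues in a fixed finite set and spectral projectors bounded in $\|\cdot\|_\infty$. Suppose that $\|M-M_0\|_\infty=o(1)$. The resolvent of $M_0$ is bounded in this norm away from its spectrum. The Neumann series and contour integration then show that the eigenvalues, counted with multiplicity, move by $o(1)$, and that the projector of a simple eigenvalue moves by $o(1)$ in $\|\cdot\|_\infty$. Its eigenvector $v$ therefore moves by $o(\|v\|_\infty)$ in every coordinate.

### Proof of Theorem 6

Suppose first that $d>\ell^8$.

*The data.* Let $p=n/(2m)$, which is even. Take $p$ sites $z$ with signs $\chi_z=\pm1$, matched in pairs of opposite sign. Put $a^2=\log(p+1)\le\ell$ and $d'=d-1$. Draw independent vectors $\theta_z$ uniformly from $\{\pm a/\sqrt{d'}\}^{d'}$. Each site has $m$ *leaders* at $(\chi_z,\theta_z)$ and $m$ *followers* at $(0,\theta_z)$.

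The leaders' indices are fixed. The followers' indices form $n/4$ fixed pairs, $m$ for each matched pair of sites. For each pair, a fair coin decides which follower goes to which site. Every point occurs at least $m$ times, so $u_i^2\le1/m$ and $X\in\mathcal X_m$.

*The spectrum.* First replace the $\theta_z$ by exactly orthogonal vectors of length $a$. Write $t=1$ for leaders and $t=0$ for followers. Up to diagonal scaling, the kernel is then
$$e^{\langle x,x'\rangle}=\cosh(tt')+\chi_z\chi_{z'}\sinh(tt')+p\,\mathbf 1\{z=z'\}\,e^{tt'}.$$
Let $\Pi_0=\mathbf 1\mathbf 1^T/p$, $\Pi_1=\chi\chi^T/p$ and $\Pi_2=I-\Pi_0-\Pi_1$. Define the $2\times2$ matrices
$$A_0=(e^{tt'}+\cosh tt'),\qquad A_1=(e^{tt'}+\sinh tt'),\qquad A_2=(e^{tt'}).$$
Let $B_l=\Lambda A_l\Lambda$, where the positive diagonal matrix $\Lambda$ makes $B_0$ doubly stochastic. The normalized kernel is
$$P^\circ=\sum_{l=0}^2\Pi_l\otimes B_l\otimes(\mathbf 1\mathbf 1^T/m).$$

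The matrices $B_2\le B_1\le B_0$ are entrywise ordered, positive and distinct. By the Perron–Frobenius theorem, $\lambda_{\max}(B_2)<\lambda_{\max}(B_1)<1$. Also $\det(A_0-A_1)=e^{-1}-1<0$, so $B_0-B_1$ has a negative eigenvalue and $\lambda_{\min}(B_0)<\lambda_{\max}(B_1)$. The second eigenvalue of $P^\circ$ is thus $\lambda_{\max}(B_1)$. It is simple, with an absolute constant gap. Its eigenvector is $\chi_z\phi(t)$ for a fixed positive $\phi$.

With probability $1-o(1)$, the actual inner products $\langle\theta_z,\theta_{z'}\rangle$, $z\ne z'$, are all $O(\ell\sqrt{\ell/d})=O(\ell^{-5/2})$. Apply Lemma 3 to the orthogonal configuration, with $E$ the set of all pairs and $Z$ the actual squared distances. The cap is inactive, so $\|P-P^\circ\|_\infty=o(1)$. By the perturbation fact, $X$ is clear-cut and each point is labeled by the sign of its site.

*The followers cannot be labeled.* Fix one pair of followers and reveal all the other coins. Each of the two relevant sites now has $2m-1$ known noisy copies of $\theta_z$. Let $Q_z$ be the conditional law of one further copy, and let $Q$ be its unconditional law. Both are product measures.

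Put $y=a^2/(d'\sigma^2)$ and $\psi(y)=\mathrm E\tanh^2(y+\sqrt y\,\xi)$, with $\xi$ standard normal. Then $\psi(y)\le\min\{1,2y\}$. If the sign of a coordinate of $\theta_z$ has posterior mean $\mu$, the $\chi^2$-divergence of $Q_z$ from $Q$ in that coordinate is $\mu^2\psi(y)$. Moreover $\mathrm E\mu^2=\psi((2m-1)y)$. Consequently
$$\mathrm E\,\mathrm{KL}(Q_z\|Q)\le2d'y\min\{1,4my\}\le C\min\Big\{\frac\ell{\sigma^2},\ \frac{m\ell^2}{d\sigma^4}\Big\}=o(1).$$
The two values of the coin give the laws $Q_z\otimes Q_{z'}$ and $Q_{z'}\otimes Q_z$. By Pinsker's inequality, their expected total variation distance is $o(1)$. Any guess of the coin therefore errs with probability at least $1/4$.

Orient an estimated bipartition by majority vote on the leaders, and let $\eta'$ be its error rate against the site signs. Then $\mathrm E\eta'\ge1/16$. On the event that the site signs give the spectral bipartition, $\eta'\le4\eta$, because $\eta<1/4$ forces the vote to choose the optimal orientation. Hence some clear-cut $X$ has $\mathrm E\eta\ge1/64-o(1)$.

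Finally, if $d\le\ell^8$, the hypothesis $s\ge C\ell^2$ gives $\sigma\ge C/2$. Use just two sites, at $\pm e_1$, each holding $n/4$ leaders and $n/4$ followers. The eigenvalues of $P$ are $1$, $\tanh1$ and $0$, so $X$ is clear-cut. Each coin is again guessed wrongly with probability at least $1/4$, and the same argument applies. ∎

### Proof of Theorem 7

*Two laws with matching moments.* Let $p=\lceil1/b\rceil$, and choose $q\in(0,1)$ with $\big(\frac{1-q}{1+q}\big)^p=\frac13$. Let $\mu_+$ and $\mu_-$ be the laws of $t=2j\log(1/q)$, where $j\sim\mathrm{Binomial}(p,1/2)$ is conditioned to be even or odd, respectively. Their moments of order less than $p$ agree, since $\sum_j(-1)^j\binom pj j^l=0$ for $l<p$. On the other hand,
$$\mathrm E_{\mu_\pm}e^{-t/2}=2^{-p}\big[(1+q)^p\pm(1-q)^p\big],$$
and the ratio of these two numbers is $2$.

*The data.* Split the indices into three equal classes, $a_i\in\{-1,0,1\}$. Put $d'=d-1$ and
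$$x_i=(a_i,\ \sqrt{t_i}\,\xi_i),\qquad\xi_i\sim N(0,I_{d'}/d'),$$
with all variables independent. Under the first prior, $t_i\sim\mu_+$ in class $-1$ and $t_i\sim\mu_-$ elsewhere. Under the second, the roles of classes $-1$ and $1$ are exchanged.

Consider the first prior, and write $\omega_i=e^{-t_i/2}$. Since $d\ge\ell^2$, with probability $1-o(1)$ we have, uniformly in $i\ne j$,
$$K_{ij}=(1+o(1))\,e^{-(a_i-a_j)^2/2}\,\omega_i\omega_j,$$
and the class totals of $\omega$ are in the ratio $2:1:1$ up to factors $1+o(1)$. In particular, $\min K_{ij}$ is bounded below in terms of $b$, which bounds the diameter. By (7), $u_j/u_i\ge\min K$. Hence $u_i^2\le(\min K)^{-2}/n$ and $X\in\mathcal X_{c_bn}$.

*The spectrum.* On this event, $\|D^{-1}K-UBV\|_\infty=o(1)$. Here $U$ is the $n\times3$ class indicator matrix, the rows of $V$ are the weights $\omega$ normalized within each class, and $B$ is the row normalization of
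$$\begin{pmatrix}2&e^{-1/2}&e^{-2}\\2e^{-1/2}&1&e^{-1/2}\\2e^{-2}&e^{-1/2}&1\end{pmatrix}.$$
Note that $VU=I$. To two decimals, $B$ has eigenvalues $1$, $0.53$ and $0.09$, and second eigenvector $(-0.43,\,0.17,\,1)$. By the perturbation fact, $X$ is clear-cut, and its bipartition separates class $-1$ from the other two. Under the second prior it separates class $1$ instead. These two bipartitions are at distance $1/3$.

*The priors are indistinguishable.* Given $t_i=t$, the last $d'$ coordinates of $\tilde x_i$ have the density $f_t$ of $N(0,(\sigma^2+t/d')I)$. A Gaussian integral gives
$$\int\frac{f_tf_{t'}}{f_0}=\Big(1-\frac{tt'}{\sigma^4d'^2}\Big)^{-d'/2}.$$
Let $f_\pm=\int f_t\,d\mu_\pm(t)$, and let $t_{\max}=2p\log(1/q)$. The coefficient of $y^l$ in $(1-y)^{-d'/2}$ is at most $d'^{\,l}$, and the terms with $l<p$ cancel because the moments match. By Cauchy–Schwarz,
$$\|f_+-f_-\|_1^2\le\int\frac{(f_+-f_-)^2}{f_0}\le\sum_{l\ge p}\Big(\frac{t_{\max}^2}{\sigma^4d'}\Big)^l=O(n^{-4bp})=O(n^{-4}),$$
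with constants depending on $b$.

The two laws of $\tilde X$ are thus at total variation distance $O(1/n)$. By the triangle inequality, the expected errors of any estimator under the two priors sum to at least $1/3-o(1)$. Hence $\mathrm E\eta\ge1/6-o(1)$ for some $X$ with the stated properties. ∎
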